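\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Symmetric binary perceptron: how rare is\\ the well-connected cluster?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Li and Sly showed that the symmetric binary perceptron at low density has a connected cluster of maximal diameter, the wide web, although almost all solutions are isolated. We determine how large the web is. We consider $\pm1$ disorder, a fixed margin, $n$ variables and $m\le\alpha_0n$ constraints, where $\alpha_0$ is a small constant. There is a sharp threshold, at an explicit $m_*$ of order $\sqrt n\log n$, below which the web contains almost all solutions and above which it contains almost none. The web still contains almost all non-isolated solutions up to a second sharp threshold at $2m_*$. For $2m_*\le m\le\alpha_0n$ it contains a fraction $\exp(-\Theta(m^2/(n\log(n/m))))$ of the solutions, and no cluster does better, up to the constant in the exponent. We also show that at every small constant density there are exponentially many other clusters of diameter $(1/128+o(1))n$, and that an efficient algorithm finds solutions in them.
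\end{abstract}

\section{Introduction}
The binary perceptron is a model of a single neuron with $\pm1$ weights. The study of its solution space goes back to Krauth and M\'ezard \cite{KM89}. We work with the symmetric binary perceptron (SBP) of Aubin, Perkins and Zdeborov\'a \cite{APZ19}. Fix $\kappa>0$ and let $G$ be an $m\times n$ matrix of independent uniform signs. The set of solutions is
\[
S:=\{X\in\{\pm1\}^n:\ \|GX\|_\infty\le\kappa\sqrt n\}.
\]

At every constant density $\alpha=m/n$ below capacity, almost all solutions are isolated \cite{PX21,ALS21}. Nevertheless, Abbe, Li and Sly \cite{ALS22} proved that for small $\alpha$ there is a cluster of diameter $n$, which they call the wide web, and that an efficient algorithm reaches it. This supports the picture of rare accessible regions proposed in \cite{BILSZ15}. Their proof constructs a path through the web. It leaves open how much of the solution space the web occupies, beyond the fact that the fraction is exponentially small.

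Our main results answer this question for all $m$ up to a small multiple of $n$. At small constant density the fraction is
\[
\exp\Big(-\Theta\Big(\frac{\alpha^2n}{\log(1/\alpha)}\Big)\Big).
\]
As constraints are removed the web grows, until at $m_*\asymp\sqrt n\log n$ it absorbs almost all solutions. We find the constant in $m_*$ and the shape of the critical window. There is no intermediate phase: throughout the transition, a typical solution is either isolated or connected to its own negation.

It is asked in \cite{ALS22} whether the web is unique, and whether different algorithms must arrive in the same cluster. We show that they need not. Eight tight constraints can seal off a cluster of diameter about $n/128$, however small the constant $\alpha$ is. Exponentially many such clusters exist, and they can be found efficiently. We do not settle whether a second cluster of diameter $n$ exists.

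\subsection{Tight constraints and the wide web}
We first describe the mechanism informally. The slack of a constraint is the number of unfavorable flips that it can absorb. A typical solution has about $\mu\asymp m/\sqrt n$ constraints at each small slack $0,1,2,\dots$. A flip is allowed only if it relaxes every constraint of slack $0$, so about $n2^{-\mu}$ flips are allowed. This suggests a threshold at $\mu=\log_2n$. After one flip only about $\mu/2$ constraints have slack $0$, which suggests a second threshold at $\mu=2\log_2n$.

The work lies in showing that a solution which can make these first moves can travel all the way to the web. Our main tool is a deterministic criterion in terms of the slacks $h_a$. A solution lies in the web if it satisfies a mild regularity condition and
\begin{equation}\label{eq:informal}
\sum_a(h_a+2)^{-2}\le c\log(n/m).
\end{equation}
Below the second threshold, we show that a bounded number of well-chosen flips takes a typical non-isolated solution to one that satisfies \eqref{eq:informal}. For larger $\mu$, consider the solutions with no slack below $R$. They form a fraction of about $e^{-\mu R}$, and their sum in \eqref{eq:informal} is about $\mu/R$. The choice $R\asymp\mu/\log(n/m)$ gives the size of the web.

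\subsection{Related work}
Isolation of typical solutions was proved for the SBP in \cite{PX21,ALS21}, and recently for general perceptrons by Gong and Li \cite{GL26}. These proofs count pairs of nearby solutions. Our upper bound on the size of the web is the same count, made at the best distance. The matching lower bound and the connectivity thresholds are, to our knowledge, new.

Barbier, El Alaoui, Krzakala and Zdeborov\'a \cite{BEKZ} study the local entropy around large-margin solutions. By non-rigorous methods, Barbier \cite{Bar24,Bar25} finds that simple Monte Carlo dynamics at constant density needs $\kappa$ of order $\sqrt{\log n}$, and that connected solutions have few constraints near the boundary. Condition \eqref{eq:informal} is a rigorous sufficient condition of the latter kind. The densities that stable algorithms can reach are studied in \cite{GKPX22,HSS26}.

For Gaussian disorder, stable algorithms cannot reliably find solutions that are isolated up to a linear distance \cite{GHLS26}, and online algorithms cannot find solutions that are isolated up to distance $\omega(\log^4n)$ \cite{LS26}. Theorem \ref{t:other} is consistent with these results. It concerns single flips, as in \cite{ALS22}, and it uses the lattice structure of $\pm1$ disorder.

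\section{Results}
Throughout, $\kappa>0$ is fixed and $n\to\infty$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We always assume $1\le m=m(n)\le\alpha_0n$, where $\alpha_0=\alpha_0(\kappa)>0$ is sufficiently small.

\begin{defn}[Cluster]
Join two solutions by an edge when their Hamming distance is one. A \emph{cluster} is a connected component of this graph, and its diameter is measured in Hamming distance. A solution is \emph{isolated} if it has no neighbor. A \emph{$\kappa'$-solution} is a sign vector $X$ with $\|GX\|_\infty\le\kappa'\sqrt n$.
\end{defn}

\begin{defn}[Wide web]
The \emph{wide web} $\cW$ is the cluster that contains the $(\kappa/2)$-solutions.
\end{defn}

Lemma \ref{l:web} shows that $\cW$ is well defined and has diameter $n$. It contains the paths that the construction of \cite{ALS22} produces at margin $\kappa/2$. Let $\cN$ be a standard normal variable with density $\varphi$, and put
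\[
P_\kappa:=\bP(|\cN|\le\kappa),\qquad m_*:=\frac{P_\kappa}{4\varphi(\kappa)}\sqrt n\,\log_2n,\qquad L:=\log\frac nm,\qquad \Lambda:=\frac{m^2}{nL}.
\]
Our first theorem gives the size of the web when it is rare.

\begin{thm}\label{t:size}
Let $2m_*\le m\le\alpha_0n$. With high probability,
\[
e^{-C\Lambda}\le\frac{|\cW|}{|S|}\le e^{-c\Lambda}.
\]
The upper bound also holds for every other cluster, and for the union of all clusters of diameter at least $C\Lambda/L$.
\end{thm}

It is shown in \cite{ALS22} that, for $\kappa'<\kappa$, almost all $\kappa'$-solutions lie in clusters of some linear diameter. We obtain the order of the gap $\kappa-\kappa'$ at which this diameter becomes $n$.

\begin{cor}\label{c:margin}
Fix $0<\alpha\le\alpha_0$ and $\kappa/2\le\kappa'<\kappa$, and let $m=\lfloor\alpha n\rfloor$. The following hold with high probability.\\
1. If $\kappa-\kappa'\ge C\alpha/\log(1/\alpha)$, then a $1-o(1)$ fraction of the $\kappa'$-solutions lie in $\cW$.\\
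2. If $\kappa-\kappa'\le c\alpha/\log(1/\alpha)$, then a $1-o(1)$ fraction of the $\kappa'$-solutions lie in clusters of diameter at most $C\alpha^2n/\log^2(1/\alpha)$.
\end{cor}

The next two theorems locate the transitions through which the web becomes rare.

\begin{thm}\label{t:giant}
Suppose $m=o(n)$ and $(m/m_*-1)\sqrt{\log_2n}\to t\in[-\infty,\infty]$. Then, in probability,
\[
\frac{|\cW|}{|S|}\to\bP(\cN>t),\qquad \frac{|\{X\in S:X\text{ is isolated}\}|}{|S|}\to\bP(\cN\le t).
\]
\end{thm}

\begin{thm}\label{t:second}\text{}\\
1. Suppose $m\le bm_*$ for a fixed $b<2$. With high probability, $\cW$ contains a $1-o(1)$ fraction of the non-isolated solutions.\\
2. Suppose $m/m_*\to b\in(1,2)$. With high probability, $|\cW|/|S|=n^{-(b-1-\log b)/\log2+o(1)}$.\\
3. Suppose $m/m_*\to b\in(2,\infty)$. With high probability, a $1-o(1)$ fraction of the non-isolated solutions lie in clusters with exactly two elements.
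\end{thm}

Finally, we construct clusters outside the web whose relative diameter does not shrink with the density.

\begin{thm}\label{t:other}
There is an absolute constant $\delta>0$ with the following property. Fix $0<\alpha\le\alpha_0$ and let $m=\lfloor\alpha n\rfloor$.\\
1. With high probability there are at least $2^{\delta n}$ clusters of diameter $(1/128+o(1))n$.\\
2. A randomized polynomial time algorithm finds, with high probability, both a solution in such a cluster and an isolated solution.
\end{thm}

\subsection{Open problems}
\begin{ques}
What is the largest diameter of a cluster other than $\cW$ at small constant density? Is it at most $(1-\veps)n$ for some $\veps>0$?
\end{ques}
\begin{ques}
Does $\Lambda^{-1}\log(|S|/|\cW|)$ converge when $m_*\ll m\ll n$? Do our results extend to the asymmetric perceptron, where the second moment argument of Section \ref{s:count} is not available?
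\end{ques}

\section{Barrier algorithm}\label{s:barrier}
We write $G_i$ for the $i$-th column of $G$. Let $K$ be the largest integer with $K\le\kappa\sqrt n$ and $K\equiv n\pmod 2$. Define the \emph{slack} of row $a$ and the \emph{potential} of $X$ by
\[
h_a(X):=\frac{K-|(GX)_a|}{2},\qquad V(X):=\sum_{a=1}^m(h_a(X)+2)^{-2}\quad(X\in S).
\]
Slacks are integers, and $X$ is a solution exactly when all of them are nonnegative. A flip changes each slack by at most one. A row is \emph{tight} if its slack is zero. Since $\alpha_0$ is small, we may assume that $L$ exceeds any given constant.

\subsection{Solutions with large slack}
We use two classical facts.
\begin{itemize}
\item[(D1)] Any $j$ vectors in $[-1,1]^m$ have a signed sum of sup norm at most $C\Delta(j)$, where $\Delta(j)=\sqrt{j\log(2m/j)}$ for $j\le m$ and $\Delta(j)=\sqrt m$ for $j>m$ \cite{Spe85}.
\item[(D2)] For $M\in[-1,1]^{m\times j}$ and $y\in[-1,1]^j$ there is $x\in\{\pm1\}^j$ with $\|M(x-y)\|_\infty\le C\sqrt m$. This follows from (D1) by bitwise rounding \cite{LSV86}.
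\end{itemize}
The constants are absolute, and both signings can be found in randomized polynomial time \cite{LM15}. The next lemma is the standard halving consequence of (D1).

\begin{lem}\label{l:order}
There is an absolute constant $C_0$ such that any collection of at most $n$ vectors in $[-1,1]^m$, with sum $s$, has an ordering whose partial sums all lie within sup distance $H:=C_0\sqrt m\,L$ of the segment $[0,s]$.
\end{lem}
\begin{proof}
Add zero vectors until their number is a power of two, say $2j$. Pair the vectors and apply (D1) to the $j$ half-differences. This splits the collection into two halves, whose sums $s_1$ and $s-s_1$ are within $C\Delta(j)$ of $s/2$. The segments $[0,s_1]$ and $[s_1,s]$ then lie within $C\Delta(j)$ of $[0,s]$. Place one half before the other and recurse. The total error is at most $C\sum_{2^i\le n}\Delta(2^i)\le C_0\sqrt m\,L$.
\end{proof}

For small $\alpha_0$ we have $H\le K/5$.

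\begin{lem}\label{l:web}
For every sign matrix $G$, the web $\cW$ is well defined, has diameter $n$, and contains every solution whose slacks are all at least $H$.
\end{lem}
\begin{proof}
Let $X$ and $Y$ have all slacks at least $H$. The segment from $GX/2$ to $GY/2$ lies in $[-K/2+H,K/2-H]^m$. Apply Lemma \ref{l:order} to the vectors $-X_iG_i$ with $X_i\ne Y_i$. Flipping the coordinates in this order gives a path of solutions from $X$ to $Y$. By (D1), $(\kappa/2)$-solutions exist. They have all slacks at least $H$, and they are closed under negation.
\end{proof}

\subsection{Regular vectors}
Let $\xi$ be uniform on $\{\pm1\}^m$. Since $\E\langle u,\xi\rangle^4\le3\|u\|_2^4$, symmetry and the Paley--Zygmund inequality give
\begin{equation}\label{eq:pz}
\bP\big(\langle u,\xi\rangle\ge\|u\|_2/4\big)\ge\tfrac16\big(\tfrac{15}{16}\big)^2>\tfrac17\qquad\text{for all }u\in\bR^m.
\end{equation}

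\begin{defn}[Regular]
Put $\rho:=(m/n)^{1/4}$. A vector $X\in\{\pm1\}^n$ is \emph{regular} if, for every intersection $\mathcal D$ of at most $L/10$ closed half-spaces of $\bR^m$,
\[
|\{i:-X_iG_i\in\mathcal D\}|\ge(\bP(\xi\in\mathcal D)-\rho)n.
\]
\end{defn}

\begin{lem}\label{l:regular}
A fixed $X$ is regular with probability at least $1-\exp(-\sqrt{mn}/2)$.
\end{lem}
\begin{proof}
The vectors $-X_iG_i$ are independent copies of $\xi$. Intersections of $k$ half-spaces have VC dimension at most $2(m+1)k\log_2(3k)$ \cite{BEHW89}. Over a class of VC dimension $v$, the largest difference between empirical and true probability has mean at most $C\sqrt{v/n}$ \cite[Theorem 8.3.23]{Ver18}. Here this bound is at most $CL\sqrt{m/n}\le\rho/2$. By the bounded differences inequality, the largest difference exceeds $\rho$ with probability at most $\exp(-n\rho^2/2)$.
\end{proof}

\subsection{A criterion for membership in the web}
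\begin{prop}\label{p:escape}
There is an absolute constant $c_1>0$ such that every regular solution $X$ with $V(X)\le c_1L$ lies in $\cW$.
\end{prop}

The proof is an algorithm. It encloses the row sums between two walls, moves the walls slowly inward, and chooses flips that keep a barrier function small. Inverse power barriers were used for random vector balancing by Bansal and Spencer \cite{BS20}, and moving barriers by Batson, Spielman and Srivastava \cite{BSS12}. The grouping of rows below follows the idea behind Montgomery-Smith's lower bound for Rademacher tails \cite{MS90}.

\begin{proof}
Let $z$ be half the vector of current row sums, so that initially $z=GX/2$. The walls are at $\pm w$, and initially $w=K/2+2$. Each round flips one coordinate that has not been flipped before and decreases $w$ by $\eta:=1/(16\sqrt m)$. We run $k:=\lceil H/\eta\rceil$ rounds. Note that $k\le CmL\le\rho n$ and that $w\ge K/4$ throughout. Put
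\[
t_a:=w-|z_a|,\qquad \Phi:=\sum_a\big[(w-z_a)^{-2}+(w+z_a)^{-2}\big].
\]
Initially $t_a=h_a(X)+2$ and $\Phi\le2V(X)$. We will maintain
\begin{equation}\label{eq:inv}
t_a\ge2\ \text{ for all }a,\qquad \Phi\le2c_1L+1.
\end{equation}
The first condition implies that every vector visited is a solution, and that the last one has all slacks at least $H$. Lemma \ref{l:web} then completes the proof.

\emph{Choice of the flip.} Let $\veps_0:=1/1600$, and call row $a$ \emph{urgent} if $t_a^{-2}>\veps_0/2$. Divide the other rows greedily into groups $I$ with $\sum_{a\in I}t_a^{-2}\le\veps_0$, so that all groups but one have sum above $\veps_0/2$. The number of urgent rows plus the number of groups is at most $2\Phi/\veps_0+1$. This is at most $L/10$ if $c_1$ is small. Define
\[
u_a:=2(w+z_a)^{-3}-2(w-z_a)^{-3},
\]
and let $\mathcal D$ be the set of $e\in\bR^m$ such that
\[
e_a\sgn(z_a)\le-1\ \text{ for each urgent row }a,\qquad \langle u_I,e_I\rangle\ge\|u_I\|_2/4\ \text{ for each group }I.
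\]
These conditions involve disjoint sets of coordinates, so \eqref{eq:pz} gives $\bP(\xi\in\mathcal D)\ge7^{-L/10}\ge3\rho$. By regularity, at least $2\rho n$ indices $i$ have $e:=-X_iG_i\in\mathcal D$. One of them has not been flipped yet. We flip it, which replaces $z$ by $z+e$.

\emph{Urgent rows.} For such a row $t_a$ increases by $1-\eta$. The term of $\Phi$ from the nearer wall decreases, and the term from the farther wall increases by at most $Cw^{-3}$.

\emph{Groups.} A row that is not urgent has $t_a\ge56$, so $t_a\ge2$ persists. For $x\ge56$ and $|y|\le1+\eta$ we have $(x+y)^{-2}\le x^{-2}-2yx^{-3}+5x^{-4}$. Hence the contribution of a group $I$ to $\Phi$ increases by at most
\[
-\langle u_I,e_I\rangle+4\eta\sum_{a\in I}t_a^{-3}+10\sum_{a\in I}t_a^{-4}.
\]
Write $A_I:=(\sum_{a\in I}t_a^{-6})^{1/2}$. By Cauchy--Schwarz, the last two terms add up to at most $(4\eta\sqrt m+10\sqrt{\veps_0})A_I=A_I/2$. Since $|u_a|\ge2t_a^{-3}-2w^{-3}$, we also have
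\[
\langle u_I,e_I\rangle\ge\|u_I\|_2/4\ge A_I/2-\sqrt m\,w^{-3}/2.
\]
So the increase is at most $\sqrt m\,w^{-3}/2$.

Summing over urgent rows, groups and rounds, $\Phi$ increases by at most
\[
CkL\sqrt m\,K^{-3}\le CL^2(m/n)^{3/2}\le1.
\]
This proves \eqref{eq:inv}.
\end{proof}

\section{Counting solutions}\label{s:count}
By Stirling's formula, a sum of $j$ independent signs equals $x$ with probability
\begin{equation}\label{eq:lclt}
\sqrt{2/(\pi j)}\;e^{-x^2/(2j)}\,(1+O(1/j)),
\end{equation}
uniformly over $x=O(\sqrt j)$ with $x\equiv j\pmod2$. Write $\ell:=\log_2n$. For a fixed $X$, let $\theta:=\bP(h_1(X)=0\mid h_1(X)\ge0)$ and $\mu:=m\theta$. Then
\begin{equation}\label{eq:mu}
\theta=(1+O(n^{-1/2}))\frac{4\varphi(\kappa)}{P_\kappa\sqrt n},\qquad \mu=(1+O(n^{-1/2}))\frac{m}{m_*}\,\ell.
\end{equation}
Let $Z:=|S|$, and let $Z_j$ count the solutions with exactly $j$ tight rows. For an integer $0\le R\le K/3$, possibly depending on $n$, let $Z^{(R)}$ count the solutions with all slacks at least $R$. We call a random variable $Y$ \emph{concentrated} if $\Var Y=o((\E Y)^2)$.

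\begin{lem}\label{l:count}\text{}\\
1. If $m=o(n)$, then $Z^{(R)}$ and the number of edges between solutions are concentrated.\\
2. If $n^{1/3}\le m=o(n)$, then $Z_j$ is concentrated, uniformly over $j\le2\ell$.\\
3. If $2m_*\le m\le\alpha_0n$, then $\log Z^{(R)}=\log\E Z^{(R)}+o(\Lambda)$ with high probability.
\end{lem}
\begin{proof}
Let $X,Y$ be at Hamming distance $d$, and suppose that $q:=1-2d/n$ satisfies $|q|\le1/2$. For a row $g$, the variables $\langle g,X-Y\rangle/2$ and $\langle g,X+Y\rangle/2$ are independent sums of $d$ and $n-d$ signs. Let $p$ be the law of a sum of $n$ signs, and let $\chi(s):=(-1)^{(s-n)/2}$. For $s,t\in[-K,K]$ with the parity of $n$, \eqref{eq:lclt} gives
\[
\bP(\langle g,X\rangle=s,\ \langle g,Y\rangle=t)=\big(1+(-1)^d\chi(s)\chi(t)\big)p(s)p(t)\Big(1+\frac{qst}{n}+O\big(q^2+\tfrac1n\big)\Big).
\]
Let each of $I,I'$ be either $\{\pm K\}$ or a symmetric subinterval of $[-K,K]$. On $[-K,K]$, the functions $p(s)$ and $sp(s)/\sqrt n$ are $O(n^{-1/2})$ and have increments $O(1/n)$. Their sums against $\chi$ over $I$ or $I'$ are therefore $O(n^{-1/2})$. Also $\sum_{s\in I}sp(s)=0$. It follows that
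\begin{equation}\label{eq:pair}
\bP(\langle g,X\rangle\in I,\ \langle g,Y\rangle\in I')=p(I)p(I')(1+O(q^2))+O(1/n).
\end{equation}
For independent uniform $X,Y$, we have $\bP(|q|>1/2)\le2e^{-n/8}$, and $\E e^{xnq^2}\le(1-2x)^{-1/2}$ for $0\le x<1/2$. Thus, when $m=o(n)$,
\[
\frac{\E[(Z^{(R)})^2]}{(\E Z^{(R)})^2}\le\E e^{Cm(q^2+1/n)}+2e^{-n/8+Cm}=1+o(1).
\]
The edges in direction $i$ correspond to the signings of the other $n-1$ columns whose row sums lie in $[-K+1,K-1]$. Their number is concentrated by the same computation, and we can sum over $i$. This proves part 1.

For part 2, prescribe the sets $J,J'$ of tight rows of the solutions $X,Y$. By \eqref{eq:pair}, if $|q|\le1/2$, the joint probability divided by the product of the marginals is at most
\[
e^{Cm(q^2+1/n)+Cj/\sqrt n}\,C^{|J\cap J'|}.
\]
The average of the last factor over $j$-element sets $J,J'$ is at most $\sum_i\binom ji(Cj/m)^i\le e^{Cj^2/m}=1+o(1)$. Pairs with $|q|>1/2$ contribute at most $2e^{-n/8+Cm}n^j=o(1)$.

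For part 3, note that $\Lambda\to\infty$. By passing to subsequences we may assume that $m/n$ and $R/\sqrt n$ converge. If $m/n\to0$, use part 1. Otherwise $\Lambda$ has order $n$, and we use a consequence of the lognormal limit theorem of \cite{ALS21}: for fixed $\kappa'>0$ and $0<\alpha<-\log2/\log P_{\kappa'}$, the number of $\kappa'$-solutions with $\lfloor\alpha n\rfloor$ rows is $2^nP_{\kappa'}^{\alpha n}e^{o(n)}$ with high probability. Monotonicity in $\alpha$ and $\kappa'$ gives the claim.
\end{proof}

The next estimate underlies the proofs of isolation in \cite{PX21,ALS21,GL26}.

\begin{lem}\label{l:near}
If $X,Y$ are at Hamming distance $k$ with $1\le k\le\min(K^2/16,n/2)$, then
\[
\bP(Y\in S\mid X\in S)\le\exp(-c_2m\sqrt{k/n}),
\]
where $c_2>0$ depends only on $\kappa$.
\end{lem}
\begin{proof}
For one row $g$, write $\langle g,X\rangle=U-U'$ and $\langle g,Y\rangle=U+U'$. Here $U$ and $U'$ are independent sums of $n-k$ and $k$ signs. By \eqref{eq:pz} and Chebyshev's inequality, $\sqrt k/4\le U'\le4\sqrt k$ with probability at least $1/7-1/16$. Given such a $U'$, if $K-U'<U\le K+U'$, then $X$ satisfies the row and $Y$ does not. This range contains $U'$ possible values of $U$, each of probability at least $c/\sqrt n$. The rows are independent, so the lemma follows.
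\end{proof}

\section{Proof of Theorem \ref{t:size} and Corollary \ref{c:margin}}
Since $m\ge2m_*$, we have $m/(\sqrt nL)\ge c$ and $\Lambda\to\infty$. We use the following consequence of Markov's inequality and Lemma \ref{l:count}. A set of expected size at most $e^{-c\Lambda}\E Z^{(R)}$ has size at most $e^{-c\Lambda/2}Z^{(R)}$ with high probability.

\subsection{Lower bound}
Let $R_0:=\lceil Am/(\sqrt nL)\rceil$ for a large constant $A=A(\kappa)$. For small $\alpha_0$ we have $R_0\le K/3$. Take $R_0\le R\le K/3$, and condition on a fixed $X$ having all slacks at least $R$. The slacks remain independent, and each value has probability at most $C/\sqrt n$. Hence
\[
\E V(X)\le\frac{Cm}{\sqrt n\,R}\le\frac{c_1L}{4}
\]
if $A$ is large. Each summand of $R^2V(X)$ lies in $[0,1]$, where $e^x\le1+2x$. Therefore
\[
\bP(V(X)>c_1L)\le\exp\big(-R^2c_1L+2R^2\,\E V(X)\big)\le e^{-c_1R^2L/2}\le e^{-c\Lambda}.
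\]
By Lemma \ref{l:regular}, the expected number of irregular vectors is at most
\[
2^ne^{-\sqrt{mn}/2}\le e^{Cm-\sqrt{mn}/2}\,\E Z^{(R)}\le e^{-\Lambda}\,\E Z^{(R)}.
\]
Proposition \ref{p:escape} now shows that, with high probability,
\begin{equation}\label{eq:most}
\text{a $1-o(1)$ fraction of the solutions counted by $Z^{(R)}$ lie in $\cW$.}
\end{equation}
For every $0\le R\le K/3$, \eqref{eq:lclt} gives
\begin{equation}\label{eq:cost}
\E Z^{(R)}\ge e^{-CmR/\sqrt n}\,\E Z.
\end{equation}
Since $mR_0/\sqrt n\le C\Lambda$, the choice $R=R_0$ and Lemma \ref{l:count} yield $|\cW|\ge e^{-C\Lambda}|S|$.

\subsection{Upper bound}
Let $k:=\lceil\veps\Lambda/L\rceil$ with $\veps:=(c_2/12)^2$. Let $\cU$ be the set of solutions that have another solution at distance exactly $k$. Every cluster of diameter at least $2k$ is contained in $\cU$, and $2k\le C\Lambda/L$. For large $L$ we have $\log(en/k)\le3L$.

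If $k\ge2$, then $k\le2\veps\Lambda/L$, and Lemma \ref{l:near} gives
\[
\frac{\E|\cU|}{\E Z}\le\binom nke^{-c_2m\sqrt{k/n}}\le\exp\big(6\veps\Lambda-c_2\sqrt\veps\,\Lambda\big)=e^{-6\veps\Lambda}.
\]
If $k=1$, then $\Lambda\le(\log n)/\veps$. A given flip violates a given satisfied row with probability $(1/2-o(1))\theta$. Since $\mu\ge(2-o(1))\ell$,
\[
\frac{\E|\cU|}{\E Z}\le ne^{-(1/2-o(1))\mu}\le n^{-0.4}\le e^{-c\Lambda}.
\]
In both cases $|\cU|\le e^{-c\Lambda}|S|$ with high probability. A cluster of diameter less than $2k$ has at most $\sum_{i\le2k}\binom ni\le e^{C\Lambda}$ elements. This is also at most $e^{-c\Lambda}|S|$, because $|S|\ge2^ne^{-Cm}$ with high probability. Theorem \ref{t:size} follows.\qed

\subsection{Proof of Corollary \ref{c:margin}}
The $\kappa'$-solutions are those counted by $Z^{(R)}$ for some $R=(\kappa-\kappa')\sqrt n/2+O(1)\le K/3$. In part 1 we have $R\ge R_0$, so \eqref{eq:most} applies. In part 2, \eqref{eq:cost} and Lemma \ref{l:count} give $|\cU|=o(Z^{(R)})$ with high probability, provided that the constant $c$ in the statement is small enough.\qed

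\section{Proof of Theorem \ref{t:giant} and Theorem \ref{t:second}}
By sign symmetry, expected numbers of solutions can be computed by conditioning on $\one\in S$, where $\one$ is the all-ones vector. The number $B$ of tight rows then has law $\mathrm{Bin}(m,\theta)$. Write $\bP_j$ for the law of $G$ given $\one\in S$ and $B=j$.

Given their sums, the rows are independent, and each is a uniformly random arrangement of its entries. A given flip relaxes a tight row with probability $p_+:=1/2+K/(2n)$, and these events are negatively correlated for two different flips. So the number $D$ of neighbors of $\one$ in $S$ has mean $np_+^j$ and variance at most $np_+^j$. Hence
\begin{equation}\label{eq:degree}
\bP_j(D\ge1)\le np_+^j,\qquad \bP_j(D=0)\le(np_+^j)^{-1}.
\end{equation}
Note that $np_+^j=(1+o(1))2^{\ell-j}$ for $j\le2\ell$. The key step is the following.

\begin{prop}\label{p:local}
Let $m\le bm_*$ for a fixed $b<2$. There is $\delta_1=\delta_1(b,\kappa)>0$ such that, for large $n$ and all $j\le\min(m,\ell+\sqrt\ell)$,
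\[
\bP_j(D\ge1,\ \one\notin\cW)\le n^{-\delta_1}.
\]
\end{prop}

\subsection{Emptying the low levels}
We will choose flips under which the numbers of rows at each slack evolve like the mass of a Markov chain. For $\zeta\in(0,1)$ and an integer $R\ge1$, let $Q$ be the following nearest neighbor chain on $\{0,1,2,\dots\}$. It steps up with probability $1$ from $0$, with probability $(1+\zeta)/2$ from $1,\dots,R$, and with probability $1/2$ elsewhere. Let $\nu$ be the measure with $\nu(0)=1/2$ and $\nu(h)=1$ for $h\ge1$.

\begin{lem}\label{l:chain}
For every $\veps>0$ there are $\zeta$, $R$ and an integer $T$ such that
\[
\zeta^2(R+1)\le\veps,\qquad \sum_h\frac{\nu Q^T(h)}{(h+2)^2}\le\veps,\qquad \nu Q^t([0,h])\le h+\tfrac12\ \text{ for all }t,h\ge0.
\]
\end{lem}
\begin{proof}
The measure $\nu$ is invariant for the chain with $\zeta=0$. Start that chain and $Q$ at the same point. They always have the same parity, so they can be coupled with $Q$ never below the other chain. This proves the last inequality.

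By detailed balance, $Q$ has an invariant measure $\nu'$ with $\nu'(h)=1$ for $h>R$ and $\nu'(h)\le(1-\zeta)^{R-h}$ for $h\le R$. This measure is infinite, so $Q$ is not positive recurrent and $Q^t(h,h')\to0$ for all $h,h'$. As $\nu-\nu'$ has finite support,
\[
\lim_{t\to\infty}\sum_h\frac{\nu Q^t(h)}{(h+2)^2}=\sum_h\frac{\nu'(h)}{(h+2)^2}.
\]
Take $R=\lceil\zeta^{-3/2}\rceil$. As $\zeta\to0$, both the right side and $\zeta^2(R+1)$ tend to zero. Choose $\zeta$ small and then $T$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:local}]
In this proof constants may also depend on $b$. Fix $\lambda\in(1+b/2,2)$, so that $\lambda>b$, and put $\gamma:=(2-\lambda)/8<1/8$. Apply Lemma \ref{l:chain} with $\veps:=\min(\gamma/8,c_1/20)$. We have $L\ge\ell/3$ for large $n$. Call an event \emph{negligible} if its $\bP_j$-probability is at most $n^{-\delta'}$ for some constant $\delta'>0$. Outside negligible events, we will make $T+1$ allowed flips and reach a solution to which Proposition \ref{p:escape} applies.

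\emph{Rows with large slack.} Let $R'\ge2T+2$ be a large constant. Call a row \emph{tracked} if its initial slack is at most $R'$. Let $Y$ be the contribution of the other rows to $V(\one)$. For large $R'$ we have $\E_jY\le C\mu/R'\le c_1L/32$. Thus
\[
\bP_j(Y>c_1L/8)\le e^{-c_1L/8+2\E_jY}\le e^{-c_1L/16},
\]
which is negligible. During $T+1$ flips an untracked row stays satisfied, and its value of $h_a+2$ drops by at most half. So the untracked rows contribute at most $4Y\le c_1L/2$ to the final potential.

\emph{The first flip.} Reserve a fixed pool $P$ of $\lfloor n^{1-\gamma}\rfloor$ columns. The columns are exchangeable, so the set of allowed flips is a nonempty subset of $P$ with probability at most $n^{-\gamma}$. If there is an allowed flip outside $P$, we make the first one.

This choice depends only on the tight rows. Under it, the other tracked rows move up or down independently, each with probability $1/2+o(1)$. Let $N_0(h)$ be the number of tracked rows with slack $h$ after this flip. Then $N_0(0)$ and $N_0(1)-j$ are binomial with means at most $(b/2+o(1))\ell$. For $h\ge2$, $N_0(h)$ is binomial with mean at most $(b+o(1))\ell$, and it vanishes for $h>R'+1$. Since $j\le(1+o(1))\ell$, Chernoff's bound shows that, outside a negligible event,
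\begin{equation}\label{eq:start}
N_0(h)\le\lambda\ell\,\nu(h)\qquad\text{for all }h.
\end{equation}
In particular there are $O(\log n)$ tracked rows.

\emph{The next $T$ flips.} Reveal all row sums and all entries outside $P$. By Hoeffding's inequality for sampling without replacement, outside a negligible event every row has sum at most $n^{1-2\gamma}$ in absolute value over $P$. We reveal at most $n^{1-2\gamma}$ new pool columns per flip, one at a time. Given the past, the entries of the next column are then independent, and each is positive with probability $1/2+O(n^{-\gamma})$. On the tracked rows, this law is within a factor $1+o(1)$ of the uniform law.

Let $N_t(h)$ be the number of tracked rows with slack $h$ after $t$ of these flips. We accept a column if flipping it raises all rows of slack $0$ and, for each $h\ge1$, lowers exactly $\lfloor N_t(h)Q(h,h-1)\rfloor$ of the tracked rows of slack $h$. Such a flip is allowed. It gives $N_{t+1}\le N_tQ+1$ pointwise, so \eqref{eq:start} yields
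\begin{equation}\label{eq:profile}
N_t(h)\le\lambda\ell\,\nu Q^t(h)+O(1)\qquad(t\le T).
\end{equation}

We now bound the probability of acceptance. For $N\ge1$, the entropy bound for binomial coefficients gives
\[
2^{-N}\binom Nk\ge\frac{\exp(-N(1-2k/N)^2)}{N+1}.
\]
In our case the exponent is at least $-2\zeta^2N-8$ at levels $1,\dots,R$, and at least $-8$ at higher levels. Only $O(1)$ levels are occupied. By \eqref{eq:profile} and Lemma \ref{l:chain}, each new column is therefore accepted with conditional probability at least
\[
2^{-N_t(0)}\exp\Big(-2\zeta^2\sum_{h\le R}N_t(h)\Big)n^{-o(1)}\ge n^{-\lambda/2-o(1)}e^{-\gamma\ell/2}\ge n^{-1+3\gamma}.
\]
Here we used $\lambda/2=1-4\gamma$. The probability that none of $\lfloor n^{1-2\gamma}\rfloor$ columns is accepted is at most $\exp(-n^\gamma/2)$.

\emph{Conclusion.} By \eqref{eq:profile} and Lemma \ref{l:chain}, the solution $X'$ that we reach satisfies
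\[
V(X')\le\lambda\ell\veps+O(1)+c_1L/2\le c_1L.
\]
The event that defines $\bP_j$ has probability at least $e^{-Cm}n^{-j}$. By Lemma \ref{l:regular} and a union bound, the existence of an irregular vector within distance $T+1$ of $\one$ is therefore negligible. Proposition \ref{p:escape} gives $X'\in\cW$, and hence $\one\in\cW$.
\end{proof}

\subsection{Below the second threshold}
We prove parts 1 and 2 of Theorem \ref{t:second}. Let $m\le bm_*$ with $b<2$, and set
\[
j_-:=\lfloor\ell-\log\ell\rfloor,\qquad j_+:=\lfloor\ell+\sqrt\ell\rfloor,\qquad \beta:=\bP(B\le j_-).
\]
For $j\ge j_-$ we have $\bP(B=j+1)\le(b+o(1))\bP(B=j)$. It follows that $\bP(B\le j_+)\le\beta n^{o(1)}$. It also follows that the terms $np_+^j\,\bP(B=j)$ decay geometrically from $j_-$ on, with ratio at most $b/2+o(1)<1$. The term at $j_-$ is at most $3\ell\beta$, so
\[
\sum_{j>j_+}np_+^j\,\bP(B=j)=o(\beta).
\]
By \eqref{eq:degree}, the expected number of non-isolated solutions is at most $\beta n^{o(1)}\E Z$. By \eqref{eq:degree} and Proposition \ref{p:local}, the expected number of those outside $\cW$ is $o(\beta\,\E Z)$.

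On the other hand, $\sum_{j\le j_-}Z_j=(1+o(1))\beta\,\E Z$ with high probability. For $m\ge n^{1/3}$ this follows from part 2 of Lemma \ref{l:count}. For smaller $m$ it follows from part 1, as $\beta\to1$. By \eqref{eq:degree}, the expected number of isolated solutions with at most $j_-$ tight rows is $o(\beta\,\E Z)$. Markov's inequality now proves part 1 of Theorem \ref{t:second}. It also shows that, with high probability,
\begin{equation}\label{eq:beta}
(1-o(1))\beta\le\frac{|\cW|}{|S|}\le\beta n^{o(1)}.
\end{equation}
If $m/m_*\to b\in(1,2)$, then \eqref{eq:mu} and Stirling's formula give $\beta=\exp(-(b-1-\log b+o(1))\ell)$. This proves part 2.\qed

\subsection{The critical window}
We prove Theorem \ref{t:giant}. Put $\beta':=\bP(B\le\ell+\log\ell)$. By \eqref{eq:mu} and the central limit theorem, or by Chebyshev's inequality if $t=\pm\infty$, both $\beta$ and $\beta'$ tend to $\bP(\cN>t)$. By Lemma \ref{l:count}, with high probability a fraction $\beta'+o(1)$ of the solutions have at most $\ell+\log\ell$ tight rows. By \eqref{eq:degree}, all but $o(|S|)$ of the others are isolated. So the non-isolated solutions, which include $\cW$, form a fraction at most $\bP(\cN>t)+o(1)$.

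It remains to bound $|\cW|$ from below when $t<\infty$. In that case $m\le\frac32m_*$ for large $n$, and \eqref{eq:beta} applies.\qed

\subsection{Above the second threshold}
We prove part 3 of Theorem \ref{t:second}. Condition on $\one$ and its neighbor in direction $1$ both being solutions. This says that, in every row, the last $n-1$ entries have sum in $[-K+1,K-1]$. A row is tight at $\one$ when this sum is $\pm(K-1)$ and the first entry has the same sign. These events are independent across rows and have probability $(1/2+o(1))\theta$.

Since $b>2$, there is $\veps>0$ such that, with high probability, at least $(1+\veps)\ell$ rows are tight. A flip in a given other direction relaxes all of them with probability at most $(1/2+O(n^{-1/2}))^{(1+\veps)\ell}=o(1/n)$. The same holds at the other end of the edge. Hence the expected number of edges that are not entire clusters is an $o(1)$ fraction of the expected number of edges.

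The number of edges is concentrated by Lemma \ref{l:count}. So, with high probability, a $1-o(1)$ fraction of the edges are clusters. Every other non-isolated solution is an endpoint of one of the remaining edges, which proves the claim.\qed

\section{Proof of Theorem \ref{t:other}}
With high probability there are four rows whose entries have product $+1$ and four rows whose entries have product $-1$. Relabel them as $F=\{1,2,3,4\}$ and $F'=\{5,6,7,8\}$. For a sign vector $X$, define the \emph{pattern} of column $i$ as
\[
v_i:=X_i(G_{1,i},\dots,G_{8,i})\in\{\pm1\}^8.
\]
Flipping $i$ subtracts $2v_i$ from the first eight row sums. The \emph{class} $\{\pm v_i\}$ does not depend on $X$. By Hoeffding's inequality and a union bound over all choices of eight rows, with high probability each of the $128$ classes has $n/128+O(\sqrt{n\log n})$ columns.

Put $v^*:=(1,1,1,1,-1,-1,-1,-1)$. We divide the classes, and their columns, into three kinds.
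\begin{itemize}
\item The \emph{free} class is $\{\pm v^*\}$.
\item The $29$ \emph{blocked} classes are the other classes that are constant on $F$ or on $F'$. We always sign a blocked column so that its pattern is $-1$ on each of $F,F'$ on which it is constant.
\item The $98$ \emph{neutral} classes are constant on neither $F$ nor $F'$.
\end{itemize}

\subsection{The trap}
Let $\tau:=(K,K,K,K,K-2,K-2,K-2,K-2,0,\dots,0)\in\bR^m$.

\begin{lem}\label{l:trap}
Let $X$ be a solution whose blocked columns are signed as above, and suppose that $GX$ agrees with $\tau$ on the first eight rows. Then only free coordinates vary in the cluster of $X$. If no column has pattern $v^*$, then $X$ is isolated.
\end{lem}
\begin{proof}
The rows of $F$ are tight, so an allowed flip has pattern $+1$ on $F$. The only such pattern that can be present is $v^*$. Flipping it puts the rows of $F$ at $K-2$ and those of $F'$ at $K$. An allowed flip must now have pattern $+1$ on $F'$, so its pattern is $-v^*$. This flip restores the first eight row sums, and we conclude by induction.
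\end{proof}

The blocked columns push the first eight row sums down by an amount of order $n$. The neutral columns can compensate for this. Indeed, the $29$ blocked patterns add up to $-15$ in every coordinate. The neutral patterns with positive sum consist of $16$ patterns of sum $4$ and $48$ patterns of sum $2$. By symmetry they add up to $160/8=20$ in every coordinate.

Accordingly, define $y^0\in[-1,1]^n$ as follows. Blocked columns receive their prescribed signs, free columns receive $0$, and a neutral column $i$ receives $\frac34\sgn(\sum_{a\le8}G_{a,i})$, where $\sgn(0)=0$. Then $(Gy^0)_a=O(\sqrt{n\log n})$ for $a\le8$.

For a fixed choice of eight rows, $y^0$ is independent of the other rows. For each of those, $(Gy^0)_a^2/n$ is subexponential with mean at most $1$. Bernstein's inequality and a union bound over the choice of rows give, with high probability,
\begin{equation}\label{eq:resid}
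\|Gy^0-\tau\|_2\le2\sqrt{mn}.
\end{equation}

\subsection{Constructing trapped solutions}
Fix a set $J$ of $\lceil\delta n\rceil$ neutral columns, and let $I$ be the set of the other neutral columns. With high probability $\one$ is regular. By \eqref{eq:pz}, for every $u\in\bR^m$ at least $(2/7-2\rho)n\ge0.28n$ columns then satisfy $|\langle u,G_i\rangle|\ge\|u\|_2/4$. For small $\delta$, at most $0.24n$ columns lie outside $I$. Thus $\sum_{i\in I}|\langle u,G_i\rangle|\ge n\|u\|_2/100$. Comparing support functions, we obtain
\begin{equation}\label{eq:ball}
\Big\{\sum_{i\in I}x_iG_i:\ |x_i|\le\tfrac18\Big\}\supseteq\Big\{z\in\bR^m:\ \|z\|_2\le\frac n{800}\Big\}.
\end{equation}
We also use the standard fact that, with high probability, the operator norm of $G$ is at most $C_3\sqrt n$ for an absolute constant $C_3$. On these events we build a solution $X^\sigma$ for every $\sigma\in\{\pm1\}^J$.

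\begin{itemize}
\item Step 1. Pair the free columns. If one is left over, sign it arbitrarily. Each pair has two opposite signings in which its patterns are $v^*$ and $-v^*$. By (D1), choose among them so that the total contribution of the pairs to each row is at most $C\sqrt m$ in absolute value. Let $y^1$ be $y^0$ with these signs on the free columns and with $\sigma$ on $J$.

\item Step 2. By \eqref{eq:resid}, if $\delta$ and $\alpha_0$ are small, then
\[
\|Gy^1-\tau\|_2\le2\sqrt{mn}+Cm+2C_3\sqrt{n|J|}\le n/800.
\]
By \eqref{eq:ball}, we can modify $y^1$ on $I$ to obtain $y$ with $Gy=\tau$ and $|y_i|\le7/8$ for $i\in I$. This is a linear program.

\item Step 3. Round the coordinates in $I$ by (D2). Before rounding, append one row for each neutral class, which records the difference between the counts of its two patterns in $I$. The resulting sign vector $X$ has $\|GX-\tau\|_\infty\le C\sqrt m$. Since $|y_i|\le7/8$, every neutral pattern occurs at least $cn$ times in $I$.

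\item Step 4. Let $d\in\mathbb Z^8$ consist of the first eight entries of $(GX-\tau)/2$. The residue of $(GX)_a$ modulo $4$ is determined by $\prod_iG_{a,i}X_i$. By the choice of $F$ and $F'$, all entries of $d$ therefore have the same parity. If they are odd, flip one coordinate in $I$. For each $a\le8$ there are two neutral patterns whose sum is twice the $a$-th unit vector, and their negatives are neutral too. Hence at most $C\sqrt m$ further flips in $I$ make $d=0$. Call the result $X^\sigma$.
\end{itemize}

The first eight entries of $GX^\sigma$ agree with $\tau$, and the others are at most $C\sqrt m$ in absolute value. So $X^\sigma$ is a solution and Lemma \ref{l:trap} applies. Different choices of $\sigma$ give different clusters, each of diameter at most $(1/128+o(1))n$.

For the lower bound on the diameter, apply Lemma \ref{l:order} to the vectors $(X^\sigma_iG_i+X^\sigma_{i'}G_{i'})/2$, where $\{i,i'\}$ ranges over the pairs. Flip the pairs in this order, beginning each pair with its column of pattern $v^*$. The first eight rows stay satisfied. The other row sums stay below $C\sqrt m\,L\le K$ in absolute value. This path flips all but at most one of the free coordinates, which proves part 1.

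All four steps run in randomized polynomial time, so it remains to find an isolated solution. For this we change $y^0$ in two ways. Give every free column the pattern $-v^*$. Then consider the $16$ neutral patterns with sum $2$ on $F$ and sum $-2$ on $F'$, which add up to $8v^*$. On their classes, replace the value $0$ by $1/8$ times the sign that produces these patterns. The two changes cancel on the first eight rows up to $O(\sqrt{n\log n})$, so \eqref{eq:resid} holds for the new vector as well. Run the construction without re-signing the free columns. The output has no column of pattern $v^*$, and it is isolated by Lemma \ref{l:trap}.\qed

\end{document}
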